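# UNIFORM BAHADUR OPTIMALITY OF LOG-CONCAVE QUANTILE ESTIMATORS AT ALL DEVIATION SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a log-concave density on the line, and estimate the $p$-th quantile by that of the log-concave maximum likelihood estimator. We show that the error at confidence level $1-e^{-s}$ is asymptotic to the largest displacement of the quantile among log-concave laws within relative entropy $s/n$ of the true law. This holds as $n,s\to\infty$ with no relation between them, uniformly over all log-concave distributions and all $p\in[1/n,1-1/n]$. No estimator that has the sample quantile's order of accuracy, uniformly over this class, does asymptotically better at any distribution. Exact moderate and large deviation rates follow.

*2020 Mathematics Subject Classification.* 62G30, 60F10, 62G20.

*Key words and phrases.* Quantile, log-concave density, maximum likelihood, uniform moderate deviation, Bahadur's bound.

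## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ with density $f$, and let $F_n$ be the sample distribution function. For $p\in(0,1)$ write
$$\xi_p(G)=\inf\{x:G(x)\ge p\},\qquad \xi_p=\xi_p(F),\qquad \hat\xi_{pn}=\xi_p(F_n).$$

The deviations of the sample quantile $\hat\xi_{pn}$ are well understood. Its large deviation rate at a point $x$ is $\mathrm{kl}(p,F(x))$, where
$$\mathrm{kl}(p,u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u};$$
see Xu and Miao [18], and Fan [7] for sharp versions. Zieliński [20] characterized the families over which it is uniformly strongly consistent. Xu and Miao [19] considered families $\mathscr F_p$ on which $|F''|/f(\xi_p)^2$ is bounded near $\xi_p$. For $b_n\to\infty$ with $b_n=o(\sqrt n)$, they obtained
$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_p}P_F\Big(\frac{\sqrt n f(\xi_p)}{b_n}|\hat\xi_{pn}-\xi_p|\ge x\Big)=-\frac{x^2}{2p(1-p)},\qquad x>0. \tag{1.1}$$
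Their two examples, the exponential and normal laws, are log-concave. In fact every log-concave density satisfies $|f'|/f^2\le1/\min(F,1-F)$ almost everywhere on its support. A natural family for (1.1) is therefore the class $\mathscr L$ of all distribution functions with a log-concave density.

These results describe one estimator. They leave open how small the error probabilities can be made, and whether one estimator achieves the minimum uniformly. The benchmark goes back to Bahadur [1]. Put $K(G,F)=\int g\log(g/f)$ and
$$r_F^\pm(p,k)=\sup\{\pm(\xi_p(G)-\xi_p(F)):G\in\mathscr L,\ K(G,F)\le k\},\qquad r_F=\max(r_F^+,r_F^-).$$
Bahadur's change of measure suggests that errors of size $r_F(p,s/n)$ must have probability at least about $e^{-s}$. For fixed deviations, Kester and Kallenberg [9] showed that maximum likelihood attains the corresponding bound in exponential families with a convex parameter set. Parametric moderate deviation theory is developed in [6, 8].

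Let $\tilde f_n$ be the maximum likelihood estimator among log-concave densities, let $\tilde F_n$ be its distribution function, and put
$$\tilde\xi_{pn}=\xi_p(\tilde F_n).$$
This estimator has no tuning parameter and does not depend on a confidence level. Müller and Rufibach [15] used it for tail estimation. The global rate of $\tilde f_n$ was found by Kim and Samworth [11], and its consistency in the tails was studied by Ryter and Dümbgen [16]. Dümbgen and Rufibach [3] proved that $\tilde F_n-F_n=o_P(n^{-1/2})$ on compact intervals under smoothness and curvature assumptions. Kim, Guntuboyina and Samworth [10] bounded $\tilde F_n-F$ for densities that are an exponential times a concave function. For a related problem, the centre of a symmetric log-concave density, Wang and Gao [17] obtain instance-optimal rates. We know of no earlier result giving exact exponential rates for $\tilde\xi_{pn}$.

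In Section 2 we prove that $\tilde\xi_{pn}$ attains Bahadur's benchmark with constant one, uniformly in $F\in\mathscr L$, in $p$, and in the size of the deviation. In Section 3 we prove the matching lower bound for $p\in[1/n,1-1/n]$ and for all estimators satisfying a uniform tightness condition, and we deduce the large and moderate deviation rates. Section 4 gives examples of the gain over the sample quantile.

## 2. $\mathscr L$-uniform deviation bound for log-concave quantiles

**Theorem 2.1.** *For every $\eta>0$ there is $N$ such that, for all $n\ge N$, $s\ge N$, $F\in\mathscr L$ and $p\in(0,1)$,*
$$P_F\big(-r^--\eta r\le\tilde\xi_{pn}-\xi_p\le r^++\eta r\big)\ge1-e^{-s}, \tag{2.1}$$
*where $r^\pm=r_F^\pm(p,s/n)$ and $r=r_F(p,s/n)$.*

*Remark 2.1.* The worst-case squared Hellinger risk of $\tilde f_n$ is of order $n^{-4/5}$ [11], which may far exceed $s/n$. So $\tilde F_n$ need not lie in the entropy ball defining $r$. We shall construct another log-concave law that almost lies in the ball and has almost the same quantile. The proof uses compactness and gives no explicit $N$.

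The letters $c,C$ denote positive absolute constants. When a sequence is under discussion, $c',C'$ may depend on the sequence but not on its index. Log-concave functions are taken upper semicontinuous, and $\varphi=\log f$. We use four known facts.

**(F1)** [2] A distribution with a positive density on an interval belongs to $\mathscr L$ if and only if $I_F=f\circ F^{-1}$ is concave on $(0,1)$. In that case $\log F$ and $\log(1-F)$ are concave, and $m_F(u)=u/I_F(u)=dF^{-1}(u)/d\log u$ is nondecreasing.

**(F2)** [11, 12] A log-concave density with mean $0$ and variance $1$ is at most $Ce^{-c|y|}$ everywhere, and at least $c$ on $[-1/9,1/9]$.

**(F3)** [11] There is $\theta>1$ with the following property. For every $\gamma>0$, there are finitely many functions of integral at most $1+\gamma$ such that each log-concave density with mean in $[-1,1]$ and standard deviation in $[1,\theta]$ lies below one of them. This is the finiteness of the Hellinger bracketing numbers.

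**(F4)** [3, Section 2], [5] The estimator is affine equivariant. The function $\log\tilde f_n$ is continuous and piecewise affine on $[X_{(1)},X_{(n)}]$, and $-\infty$ elsewhere. Its knots, among which we count $X_{(1)}$ and $X_{(n)}$, are observations. For all $x$,
$$\int_{-\infty}^x(F_n-\tilde F_n)\,dy\ge0. \tag{2.2}$$
At a knot, equality holds and $F_n-1/n\le\tilde F_n\le F_n$.

We call the closed interval between consecutive knots a *gap*. Let $a<b$ be knots, and let $t$ be Lipschitz on $[a,b]$ and convex on each gap. Two integrations by parts in (2.2) show that $\int_a^bt\,d\tilde F_n$ is at most the empirical integral of $t$ over $[a,b]$, with the observations $a$ and $b$ given weights $n(F_n(a)-\tilde F_n(a))$ and $n(\tilde F_n(b)-F_n(b-))$. These weights lie in $[0,1]$. Hence
$$\int_a^bt\,d\tilde F_n\le\int_{A'}t\,dF_n \tag{2.3}$$
for one of the four intervals $A'$ with endpoints $a,b$. An endpoint equal to $X_{(1)}$ or $X_{(n)}$ has weight one and can be included in $A'$. Note that $\log(\tilde f_n/f)$ and $\tilde f_n/f$ are convex on each gap.

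Let $\Phi(a)=ae^a-e^a+1\ge0$, with $\Phi(-\infty)=1$. If $g\ge0$ vanishes where $f$ does, has integral $c_g$, and normalizes to $G$, then
$$\int\Phi(\log(g/f))\,dF=c_gK(G,F)+\Phi(\log c_g). \tag{2.4}$$
We also use the standard inequalities
$$K(G,F)\ge\mathrm{kl}(G(x),F(x)),\qquad \mathrm{kl}(u,u')\ge\frac{(u-u')^2}{2\max(u,u')}. \tag{2.5}$$

The following six lemmas prepare the proof.

**Lemma 2.1.** *Let $F\in\mathscr L$.*

(1) *The functions $r_F^\pm(p,\cdot)$ are finite, nondecreasing and concave, and vanish at $0$.*

(2) *If $p\le1/2$, then $r_F(p,k)\le Cm_F(p)(\sqrt{k/p}+k/p)$. If also $k\le p$, then $r_F(p,k)\ge c\,m_F(p)\sqrt{k/p}$.*

(3) *If $0<p,u\le1/2$, $G\in\mathscr L$ and $K(G,F)\le k$, then*
$$m_G(p)\log\Big(1+\frac u{2p}\Big)\le G^{-1}(p+u/2)-G^{-1}(p)\le2r_F(p,6(k+u)).$$

*Proof.* (1) Finiteness follows from (2.5). A weighted harmonic mean of positive concave functions is concave. By (F1), the quantile functions of $\mathscr L$ thus form a convex set, as noted in [13]. Moreover,
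$$K(G,F)=\int_0^1\big[-\log (G^{-1})'(u)-\varphi(G^{-1}(u))\big]du$$
is convex in $G^{-1}$, which is McCann's displacement convexity [14]. Since $\xi_p(G)$ is linear in $G^{-1}$, concavity follows.

(2) Normalize so that $F(0)=f(0)=p$. By concavity, $p/2\le I_F\le3p/2$ on $[p/2,3p/2]$. If $K(G,F)\le k\le p/16$, then (2.5) gives $|F(\xi_p(G))-p|\le\sqrt{3kp}\le p/2$. This proves the upper bound for such $k$, and (1) extends it to all $k$.

For the lower bound take $g=fe^{a\min(y,0)}$ with $a=\sqrt{k/(2p)}$. We have $F(y)\le pe^y$ and $F(-1/3)\ge p/2$. So $c_g=1-d$ with $cap\le d\le p$, and (2.4) gives $K(G,F)\le2pa^2=k$. Finally $\xi_p(G)=F^{-1}(p+d(1-p))\ge ca$.

(3) The first inequality follows from (F1). Let $G'$ be $G$ conditioned to the right of $G^{-1}(u)$. By (2.5), $F(G^{-1}(u))\le2u+2k$, so (2.4) gives $K(G',F)\le2(3k+2u)$. Also $\xi_p(G')\ge G^{-1}(p+u/2)$. □

We now fix a local scale. Let $k=s/n$ with $s\ge1$, and let $k\le v\le1/2$. After an affine change of variable, $F(0)=f(0)=v$. Put
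$$\varepsilon=\sqrt{k/v},\quad W=1/v,\quad\Lambda=F/v,\quad q=\Lambda^{-1},\quad\iota=1/q'.$$
The function $\iota$ is concave on $(0,W)$ and $\iota(1)=1$. With (F1), this gives
$$\min\Big(w,\frac{W-w}{W-1}\Big)\le\iota(w)\le2+w,\qquad\Lambda(y)\le e^y,\qquad W-\Lambda(y)\le We^{-y/(W-1)}. \tag{2.6}$$
Define
$$Z=\frac{F_n-F}{v\varepsilon},\qquad\zeta=Z\circ q,\qquad\rho=\frac{\tilde f_n/f-1}{\varepsilon},\qquad D(y)=\frac{\tilde F_n(y)-F(y)}{v\varepsilon}=\int_{-\infty}^y\rho\,d\Lambda.$$
At a knot, $|D-Z|\le\varepsilon/s$. We also regard $\Lambda$ and $\zeta$ as measures. For $0\le w_1<w_2\le W$, write
$$\ell=w_2-w_1,\qquad B=(1+w_2)^{1/2}(\ell+\varepsilon^2)^{1/4}.$$

**Lemma 2.2.** *With probability at least $1-e^{-s}/2$, every interval $\Delta$ with endpoints $w_1<w_2$ satisfies*
$$|\zeta(\Delta)|\le CB,\qquad\Big|\int_\Delta\tau\,d\zeta\Big|\le CB. \tag{2.7}$$
*Here $\tau$ is any locally Lipschitz function such that, for some $w^*\in[w_1,w_2]\cap(0,W)$,*
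$$|\tau(w^*)|\le1,\qquad|\tau'(w)|\le\frac1\ell+\frac1w\ \ (w<w^*),\qquad|\tau'(w)|\le\frac1\ell+\frac1{W-w}\ \ (w>w^*).$$

*Proof.* For a fixed $\Delta$, Bernstein's inequality gives $|\zeta(\Delta)|\le\sqrt{2\ell t/s}+\varepsilon t/s$ with probability at least $1-2e^{-t}$. For $i,j\ge0$, apply it with $t=Cs(1+i+j)$ to the dyadic subintervals of $[0,2^i]$ of length $\ell=2^{i-j}\ge\varepsilon^2$. Outside an event of probability $e^{-s}/4$, all of them satisfy
$$|\zeta(\Delta)|\le C(1+i+j)\ell^{1/2}\le C2^{i/2}\ell^{1/4}.$$
Any subinterval of $[0,2^i]$ is a union of at most two dyadic intervals of each length and at most two pieces of the shortest ones. By monotonicity of $F_n$, such a piece obeys the bound for its dyadic interval up to an additional $2\varepsilon$. Summing gives the first inequality.

Let $U_i=F(X_i)$. Since $E\exp(\frac12\log_+(k/U_i))=1+k$, outside an event of probability $e^{-s}/4$ we have $\sum_i\log_+(k/U_i)\le Cs$, and the same for $1-U_i$. In terms of the total variation measure $|\zeta|$, this gives
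$$\int_0^{\varepsilon^2}|\zeta|([0,w])\,\frac{dw}w\le C\varepsilon,$$
and the same bound at the right end. Now write
$$\int_\Delta\tau\,d\zeta=\tau(w^*)\zeta(\Delta)-\int_{w_1}^{w^*}\tau'(w)\zeta(\Delta\cap[0,w])\,dw+\int_{w^*}^{w_2}\tau'(w)\zeta(\Delta\cap(w,W])\,dw.$$
The first term and the contributions of $1/\ell$ are at most $CB$. The term $1/w$ contributes at most $C\varepsilon$ on $w\le\varepsilon^2$. On $w>\varepsilon^2$ we have $2w\ge w-w_1+\varepsilon^2$, so it contributes at most
$$C(1+w_2)^{1/2}\int_0^\ell(x+\varepsilon^2)^{-3/4}dx\le CB.$$
The term $1/(W-w)$ is symmetric. □

Arguing gap by gap is an idea from the Marshall inequalities of [4, 10]. The next estimate needs no assumption beyond log-concavity.

**Lemma 2.3.** *On the event of Lemma 2.2, every gap $A=[q(w_1),q(w_2)]$ satisfies*
$$\int_A|\rho|\,d\Lambda\le CB. \tag{2.8}$$
*Along any sequence of such samples and gaps, with $w_1$ bounded and $\ell$ bounded away from zero,*
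$$\rho(y)\ge-C'\ell^{-1/4}\log(2+\ell)\,(1+|y|),\qquad y\in A. \tag{2.9}$$

*Proof.* Let $\nu$ be the normalized restriction of $\Lambda$ to $A$, with mean $\mu$ and standard deviation $\sigma$. Let $w^*$ maximize $\iota$ on $[w_1,w_2]$. By (F2), $\sigma\iota(w^*)\ge c\ell$ and $|q(w^*)-\mu|\le C\sigma$. For $w_1\le w<w^*$, concavity gives $\iota(w)\ge\iota(w^*)w/(w+\ell)$, so $q'(w)/\sigma\le C(1/\ell+1/w)$. The symmetric bound holds for $w>w^*$.

Use the variable $x=(y-\mu)/\sigma$. By (2.3) and (2.7),
$$\int t\rho\,d\nu\le M:=CB/\ell$$
for every convex $1$-Lipschitz function $t(x)$ with $|t(0)|\le1$.

Put $H=\int|\rho|\,d\nu$. By (F2), the first, third and last fifths of $[-1/9,1/9]$ each contain a point where $|\rho|\le CH$. Convexity then gives
$$\rho\ge-CH(1+|x|). \tag{2.10}$$
So $\rho_-\,d\nu$ has density at most $CHe^{-c|x|}$.

We claim that $H\le CM$, and may assume $H\ge4M$. Taking $t=\pm1$ gives $\int\rho_\pm\,d\nu\ge3H/8$. The set $\{\rho<0\}$ is an interval; let $x_-$ be its left endpoint. By symmetry we may assume $\int_{x\le x_-}\rho\,d\nu\ge H/6$. All of $\rho_-$ lies to the right of $x_-$, so $x_-\le C$. For a small absolute constant $d$,
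$$CM\ge\int(x_-+d-x)_+\rho\,d\nu\ge dH/6-CHd^2\ge cH.$$
This proves the claim, and hence (2.8).

For (2.9), suppose $\ell\ge2d'>0$. Then $\sigma\ge c\ell/(2+w_2)\ge c'$ and $B\le C'\ell^{3/4}$. The point $y_0=q(w_1+d')$ is bounded by (2.6). Each side of it has $\nu$-mass at least $d'/\ell$, so $|y_0-\mu|/\sigma\le C'\log(2+\ell)$ by (F2). Substitute these bounds in (2.10). □

For an integrable log-concave $g$ whose normalization has mean $\mu$ and standard deviation $\sigma$, put $\pi(g)=\log(2+|\mu|+\sigma+1/\sigma)$. The next lemma does not require $k\le v$.

**Lemma 2.4.** *There are constants $C_j$, depending only on $j$, such that the following holds with probability at least $1-e^{-s}/2$. For every integer $j\ge1$, every log-concave $g$ with $0<\int g\le jv$, and every open or closed left half-line $H$ (possibly $\mathbb R$) with $F(H)\le jv$,*
$$\int_H\log\frac gf\,dF_n-\int_H(g-f)\,dy\le k+\frac vj+\frac{C_j+C\pi(g)}n. \tag{2.11}$$

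*Proof.* Cover the possible $(\mu,\sigma)$ by the cells $\theta^i\le\sigma\le\theta^{i+1}$, $|\mu\theta^{-i}-l|\le1$, where $i,l\in\mathbb Z$. Fix $j$ and a cell. By (F3) and rounding of $\int g$, there is a finite family of functions $u$ such that each $g$ in the cell satisfies $g\le u$ and $\int(u-g)\le v/(2j)$ for some $u$.

For each $u$, divide the range of endpoints of $H$ into finitely many intervals $[b',b'']$ on which $\int(u+f)\le v/(2j)$. If $H$ ends in $[b',b'']$, then
$$g1_H+f1_{H^c}\le\bar g:=u1_{(-\infty,b'']}+f1_{[b',\infty)},\qquad\int\bar g\le1+\int_H(g-f)+\frac vj.$$
The number of functions $\bar g$ needed for one cell depends only on $j$. By Markov's inequality, the sum of $\log(\bar g/f)$ over the sample exceeds $n(\int\bar g-1)+t$ with probability at most $e^{-t}$. Take $t=s+C_j+2\log((1+|i|)(1+|l|))$ and sum over $\bar g,i,l,j$. The logarithm is at most $C\pi(g)$. □

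Call a function $e$ *feasible* on an interval if $\varphi+\varepsilon e$ is concave there. Affine functions are feasible. Feasibility is preserved by taking minima and by adding affine functions.

**Lemma 2.5.** (1) *Let $e_1,e_2$ be feasible and finite on $[y_1,y_2]$, with $e_1(y_1)<e_2(y_1)$ and $e_1(y_2)>e_2(y_2)$. Switching from $e_1$ to $e_2$ at their first crossing gives a feasible function. We call this splicing.*

(2) *Let $\Gamma$ be a measure with a log-concave density, and let $V$ be an interval with $0<\Gamma(V)<\infty$. Let $\mu,\sigma$ be the mean and standard deviation of the normalized restriction of $\Gamma$ to $V$, and put $V^\circ=[\mu-\sigma/10,\mu+\sigma/10]$. Then mass at least $c\,\Gamma(V)$ lies to the left of $V^\circ$. If $\gamma>0$ and $\int_{V^\circ}h^2d\Gamma\le\gamma^2$, the line*
$$L(y)=-C\gamma\,\Gamma(V)^{-1/2}(y-\mu)/\sigma$$
*satisfies $h(y_1)<L(y_1)$ and $h(y_2)>L(y_2)$ at some points $y_1<y_2$ of $V^\circ$ where $h$ is finite, and $\int_VL^2d\Gamma= C^2\gamma^2$. If $\gamma^2/\Gamma(V)$ is small enough, $h^2$ may be replaced by $\Phi(h)$ in the hypothesis.*

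*Proof.* (1) At the first crossing, the left derivative of $\varphi+\varepsilon e_1$ is at least the left derivative of $\varphi+\varepsilon e_2$, which is at least its right derivative.

(2) The first assertion follows from (F2). Also by (F2), each outer quarter of $V^\circ$ contains a point where $h^2$, or $\Phi(h)$, is at most $C\gamma^2/\Gamma(V)$. Small values of $\Phi(h)$ are comparable to $h^2$. □

For the last lemma, consider a sequence of triples $(F,p,k)$ with $v=p\le1/2$ and $\varepsilon\to0$. By (2.6) we may pass to a subsequence along which $W\to W_\infty\in[2,\infty]$ and $\iota$ converges locally uniformly on $(0,W_\infty)$. Then $q\to q_\infty$, whose inverse $\Lambda_\infty$ defines a measure of mass $W_\infty$. This measure has a log-concave density on the open interval $\Omega=q_\infty((0,W_\infty))$, equal to $1$ at $0$. We write $\|\cdot\|$ for the norm of $L^2(\Lambda_\infty)$.

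Let $\kappa=-\varphi''$, a nonnegative measure. Call $y\in\Omega$ *singular* if $\kappa(V)/\varepsilon\to\infty$ for every neighborhood $V$ of $y$. After a diagonal extraction over rational intervals, $\kappa/\varepsilon$ is bounded near every other point. Let $J=(\alpha,\beta)$ be the component of the nonsingular set containing $0$. If $0$ is singular, put $\alpha=\beta=0$.

Call $h\in L^2(\Lambda_\infty)$ *centered* if $W_\infty=\infty$ or $\int h\,d\Lambda_\infty=0$. Call it *admissible* if it is centered and, on each compact subinterval of $J$, is the uniform limit of uniformly Lipschitz feasible functions $h_n$. Put
$$\lambda(h)=-\int_{-\infty}^0h\,d\Lambda_\infty.$$

**Lemma 2.6.** (1) *Let $h$ be centered, let $G_n\in\mathscr L$, and suppose that $(G_n-F)(y)/(v\varepsilon)\to\int_{-\infty}^yh\,d\Lambda_\infty$ locally uniformly on $\Omega$. Then a version of $h$ is admissible, and $\xi_p(G_n)/\varepsilon\to\lambda(h)$.*

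(2) *If $h$ is admissible and $\delta>0$, there are $G_n\in\mathscr L$ with*
$$\limsup K(G_n,F)/k\le\tfrac12\|h\|^2+\delta,\qquad\limsup|\xi_p(G_n)/\varepsilon-\lambda(h)|\le\delta.$$

*Proof.* (1) For fixed $x$ we have $G_n(\varepsilon x)=p+v\varepsilon(x-\lambda(h)+o(1))$. This gives the limit of the quantile.

Since $G_n/v\to\Lambda_\infty$, the function $h_n=\varepsilon^{-1}\log(g_n/f)$ is eventually finite on any compact subinterval of $J$. There it is the sum of a concave function and a uniformly Lipschitz function. The averages of $(g_n/f-1)/\varepsilon$ over any fixed subinterval are bounded, so every such subinterval contains points at which $h_n$ stays bounded. Hence $h_n$ is locally uniformly bounded and Lipschitz on $J$. It follows that $h_n-(g_n/f-1)/\varepsilon\to0$ locally uniformly, and every limit point of $h_n$ equals $h$ almost everywhere.

(2) Replace $h$ by its mean on $\{y\le\alpha\}$ and by its mean on $\{y\ge\beta\}$, using $0$ if the latter set has infinite mass. This preserves $\lambda(h)$ and admissibility, and does not increase $\|h\|$.

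Fix $\gamma>0$. We construct functions $e_n$ that are feasible on the whole line, uniformly Lipschitz and bounded at $0$, with $\limsup\|e_n-h\|\le C\gamma$. When $W_\infty=\infty$, they will vanish on a fixed right half-line.

*Passing a singular point.* Let $y_0$ be singular and let $L_1,L_2$ be affine. Choose $a<\min(L_1(y_0),L_2(y_0))$ and a large $M$. There are intervals shrinking to $y_0$ whose $\kappa$-mass is at least $2M\varepsilon$. Let $\bar\kappa_n$ be the normalized restriction of $\kappa$ to them. Then
$$\chi_n(y)=a+M\int|y-y'|\,\bar\kappa_n(dy')$$
is feasible and tends uniformly to $a+M|y-y_0|$. Use $\min(L_1,\chi_n)$ to the left of $y_0$ and $\min(L_2,\chi_n)$ to the right. The result equals $\chi_n$ near $y_0$, so it is feasible. For large $M$ it agrees with $L_1$ and $L_2$ outside an arbitrarily short interval, on which it is bounded independently of $M$. Thus we can jump from $L_1$ to $L_2$ at an arbitrarily small cost in norm. This settles the case $J=\emptyset$.

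*An end of $J$ with finite mass.* Suppose $J\ne\emptyset$ and $\Lambda_\infty((0,\beta))<\infty$. Choose $V=(x,\beta)$ with $x>0$ and $\int_Vh^2d\Lambda_\infty\le\gamma^2$. Splice $h_n$ to the line $L$ of Lemma 2.5. If $\beta=\sup\Omega$, keep $L$ from there on. Otherwise $\beta$ is singular, and we jump from $L$ to the constant value of $h$ beyond $\beta$. The left end always has finite mass and is treated symmetrically.

*An end with infinite mass.* Otherwise $\beta=W_\infty=\infty$. Take $V=(-\infty,x)$. As $x\to\infty$, the interval $V^\circ$ moves to $+\infty$. So for large $x$, the integral of $h^2$ to the right of $\min V^\circ$ is at most $\gamma^2$. Treat the left end as above, splice $h_n$ to $L$, and then subtract $L$ from the whole function. This completes the construction.

Let $G_n$ have density proportional to $fe^{\varepsilon e_n}$. The tail bounds in (2.6) justify Taylor expansion under the integral. With (2.4), we obtain $K(G_n,F)\le k(\frac12\|e_n\|^2+o(1))$ and
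$$G_n(\varepsilon x)=p+v\varepsilon\Big(x-\lambda(e_n)-W_\infty^{-1}\int e_n\,d\Lambda_\infty+o(1)\Big).$$
Both $|\lambda(e_n)-\lambda(h)|$ and $W_\infty^{-1}|\int e_n\,d\Lambda_\infty|$ are at most $\|e_n-h\|$. Take $\gamma$ small. □

*Proof of Theorem 2.1.* Suppose that (2.1) fails along a sequence $(n,s,F,p)$ with $n,s\to\infty$. We suppress the index and pass to subsequences freely. By reflection we may assume $p\le1/2$. With $k=s/n$, we may assume that one of the following cases holds, and we normalize by $F(0)=f(0)=v$.

- **Case A:** $\inf k>0$. Take $v=1/2$.
- **Case B:** $k\to0$ and $p\le Pk$ for a fixed $P\ge1$. Take $v=k$.
- **Case C:** $k/p\to0$. Take $v=p$.

In any event of probability at least $1-e^{-s}$, we can fix a sample that violates the inequalities inside (2.1). We take its points distinct and interior to the support of $f$. It suffices to show that, for each $\delta>0$, there are eventually $G\in\mathscr L$ with
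$$K(G,F)\le(1+\delta)k,\qquad|\tilde\xi_{pn}-\xi_p(G)|\le\delta r. \tag{2.12}$$
Indeed, Lemma 2.1(1) then gives $\pm(\tilde\xi_{pn}-\xi_p)\le r^\pm+2\delta r$, a contradiction for $\delta=\eta/2$.

**Case A.** Take the sample in the event of Lemma 2.4. By (2.6) and (F2), $f(y)\le Ce^{-c|y|}$. If $G\in\mathscr L$ has mean $\mu$ and standard deviation $\sigma$, its entropy is at most $\log\sigma+C$. So (F2) gives
$$K(G,F)\ge c(|\mu|+\sigma)-\log\sigma-C,$$
and hence $\pi(g)\le C(1+K(G,F))$. By (2.3), $K(\tilde F_n,F)\le\int\log(\tilde f_n/f)\,dF_n$. Now (2.11) with $H=\mathbb R$ gives, for every $j\ge2$,
$$(1-C/n)K(\tilde F_n,F)\le k+1/j+(C_j+C)/n.$$
Thus (2.12) holds with $G=\tilde F_n$.

**Case B.** Take the sample in the events of Lemmas 2.2 and 2.4. Here $\varepsilon=1$ and $W\to\infty$. Put $\psi=\log(\tilde f_n/f)$ and $\tilde\Lambda=\tilde F_n/v$. By (2.6), eventually $1+y/2\le\Lambda(y)\le e^y$ on any fixed interval $[0,x]$. By (2.7), $|Z|\le C(1+\Lambda)^{3/4}$.

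*Step 1: rough bounds.* For fixed $x$, (2.2) and (2.7) give
$$\int(x-y)_+\,d\tilde\Lambda\le\frac1v\int(x-y)_+\,dF_n=O(1). \tag{2.13}$$
The bound on $Z$ shows that $X_{(1)}$ is bounded above and $X_{(n)}\to\infty$. So we may assume one of two alternatives:

(a) for every $x$ there is a bounded sequence of knots $b\ge x$;

(b) there are gaps $[a,a']$ with $a$ bounded above and $a'\to\infty$.

In both, $\liminf_n\tilde\Lambda(x)\to\infty$ as $x\to\infty$. In (a) this holds because $|D-Z|\le1$ at knots. In (b) it follows from (2.9), since $\ell\to\infty$.

With (2.13), we can therefore fix $R_1\ge0$ and $R_2>R_1+1$ such that eventually $\tilde\Lambda(R_1)\ge P$ and $\tilde\Lambda(R_2)\ge2\tilde\Lambda(R_1+1)$. Then $\tilde\xi_{pn}\le R_1$, and the concave function $\log\tilde F_n$ has slope at least $c'$ on $(X_{(1)},R_1+1]$.

For fixed $R\ge R_2$, the function $\tilde f_n1_{(-\infty,R]}$ has integral $O(v)$ and bounded $\pi$. Indeed, its normalization has a bounded first absolute moment, and gives mass at least $c'$ to each of two sets at distance one.

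*Step 2: for every $x$,*
$$\limsup\int_{-\infty}^x\Phi(\psi)\,d\Lambda\le1. \tag{2.14}$$
We may take $x$ large. In alternative (a), apply (2.3) to $\psi$ on $[X_{(1)},b]$, and then (2.11) to $g=\tilde f_n1_{(-\infty,R]}$ with $R$ large. This gives $\int_{-\infty}^b\Phi(\psi)\,d\Lambda\le1+1/j+o(1)$ for every large $j$.

In alternative (b), take $x\ge a$ and fix $d\in(0,1)$. If $\psi\ge d$ on $[x,x']$, then on that interval
$$\tilde\Lambda-F_n/v\ge(e^d-1)\Lambda-C(1+\Lambda)^{3/4}-e^d\Lambda(x).$$
For a large fixed $x'$, this and (2.13) contradict (2.2). So $\psi<d$ somewhere in $[x,x']$. Let $b\le x'$ be the first point of $[a,a']$ at which $\psi\le d$.

Either $b=a$ is a knot, or $(\psi-d)1_{(-\infty,b]}$ is continuous on $[X_{(1)},a']$ and convex on each gap. In both situations (2.3) applies. Using (2.11) with $g=e^{-d}\tilde f_n1_{(-\infty,R]}$, we obtain
$$\int_{-\infty}^b\big[(\psi-d)e^\psi-e^{\psi-d}+1\big]\,d\Lambda\le1+o(1).$$
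The integrand is at least $\Phi(\psi)-d^2e^\psi$, and is nonnegative where $\psi\ge d$. Hence the integral of $\Phi(\psi)$ up to $\min(b,x)$ is at most $1+d^2\tilde\Lambda(x)+o(1)$.

If $b<x$, then on $[b,x]$ we have $\psi\le d$ by convexity, and $\rho\ge-o(1)(1+|y|)$ by (2.9). Since $\Phi(\psi)\le\rho^2$, this interval contributes at most $(e^d-1)^2\Lambda(x)+o(1)$. Letting $d\to0$ proves (2.14).

*Step 3: construction of $G$.* We may assume that the integrals in (2.14) converge for every integer $x$. Their limits are nondecreasing and bounded. Fix a small $\gamma>0$ and use Lemma 2.5(2) with $\Gamma=\Lambda$ and $V=(-\infty,x)$. For a large fixed $x$, eventually $V^\circ$ lies to the right of $R_1+1$ and $\int_{V^\circ}\Phi(\psi)\,d\Lambda\le\gamma^2$.

Splice $\psi$ to the resulting line $L$ at a point $b_0\in V^\circ$, and subtract $L$. We obtain the log-concave function
$$g=\tilde f_ne^{-L}1_{(-\infty,b_0]}+f1_{(b_0,\infty)}.$$
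Let $G$ be its normalization. By (F2) and (2.6), the parameters of $L$ satisfy $\sigma\ge c$ and $|\mu|/\sigma\le C\log(e\Lambda(x))$. Therefore $|L(y)|\le C\gamma(1+|y|)$. Also $-L\le C\gamma$ on $(-\infty,b_0]$.

We have the identity $\Phi(u+t)=e^t\Phi(u)+te^t(e^u-1)+\Phi(t)$. Its middle term is positive only when $u$ and $t$ have the same sign. Moreover $|e^u-1|\le C\Phi(u)^{1/2}$ for $u\le0$, and $e^u-1\le C(\Phi(u)^{1/2}+\Phi(u))$ for $u>0$. For $t\le C\gamma\le1$, it follows that
$$\Phi(u+t)\le(1+C\gamma)\Phi(u)+C|t|\Phi(u)^{1/2}+Ct^2.$$
By (2.14) and the Cauchy–Schwarz inequality, $\int\Phi(\log(g/f))\,dF\le(1+C\gamma+o(1))k$. Since $k\to0$, (2.4) gives $c_g\to1$ and
$$K(G,F)\le(1+C\gamma+o(1))k.$$

*Step 4: comparison of quantiles.* The constants in this step do not depend on $\gamma$. Let $y\in(X_{(1)},R_1+1]$. Under $\tilde F_n$ conditioned on $(-\infty,y]$, the distance to $y$ has tail at most $e^{-c't}$. The bound on $|L|$ therefore gives, for small $\gamma$,
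$$|\log G(y)-\log\tilde F_n(y)|\le C'\gamma(1+|y|).$$
Using the lower bound on the slope of $\log\tilde F_n$ again, we get
$$|\xi_p(G)-\tilde\xi_{pn}|\le C'\gamma(1+|\tilde\xi_{pn}|). \tag{2.15}$$

Apply Lemma 2.1(3) to $F$ with $u=4Pk$. It gives $q(2P)-\xi_p\le C'r$. Now $q(2P)\ge q(P)+\log2$ by (F1), and $\max(0,\xi_p)\le q(P)\le2P$. Hence $1+|\xi_p|\le C'r$. Also $|\xi_p(G)-\xi_p|\le2r$. For small $\gamma$, (2.15) thus implies $|\xi_p(G)-\tilde\xi_{pn}|\le C'\gamma r$. This proves (2.12).

**Case C.** We use the setting of Lemma 2.6. Let $\tau_1,\tau_2,\dots$ list the compactly supported step functions on $[0,\infty)$ with rational values and break points. Apply Markov's inequality to $\exp(s\int\tau_j\,d\zeta)$. With probability at least $1-e^{-s}/2$, for all $j$,
$$\int\tau_j\,d\zeta\le1+\frac{j+1}s+\int_0^W\frac{e^{\varepsilon\tau_j}-1-\varepsilon\tau_j}{\varepsilon^2}\,dw. \tag{2.16}$$
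Take the sample in this event and in that of Lemma 2.2.

*Step 1: the empirical limit.* Extend $\zeta$ by zero beyond $W$. By (2.7) we may assume that it converges locally uniformly on $[0,\infty)$ to a continuous function $\zeta_\infty$. By (2.16), $\int\tau_j\,d\zeta_\infty\le1+\frac12\int\tau_j^2$ for all $j$. So $\zeta_\infty$ is absolutely continuous, and $z=\zeta_\infty'\circ\Lambda_\infty$ is centered with $\|z\|^2\le2$.

Remove from $[0,\infty)$ the interiors of the images of the gaps under $\Lambda$. We may assume that the remaining closed sets converge, in the sense of Kuratowski, to a closed set $S$. Each component $(w_1,w_2)$ of the complement of $S$ is the limit of the images of gaps $A_n$.

*Step 2: the limit on one component.* Write $A=(a,b)=q_\infty((w_1,w_2))$. By a *test function* we mean a convex Lipschitz function on $\mathbb R$, required to vanish for large $y$ if $w_2=\infty$. For each test function, (2.3) gives
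$$\limsup\int_{A_n}t\rho\,d\Lambda\le\int_Atz\,d\Lambda_\infty. \tag{2.17}$$
To justify the limit on the right, note that on compact subsets of $(0,W_\infty)$ the functions $t\circ q$ are uniformly Lipschitz, and both $t\circ q$ and $\zeta$ converge uniformly. A piece of length $d$ at $0$, or at a finite $W_\infty$, contributes $O((d+\varepsilon^2)^{1/4}\log(1/d))$ by (2.6) and (2.7).

By (2.9), $\rho\ge-C'(1+|y|)$ on $A_n$. Put $\bar z=|z|+C'(1+|y|)$. For $x\in A$, (2.17) gives
$$\limsup\int_{A_n}(x-y)_+\rho_+\,d\Lambda\le\int_a^x(x-y)\bar z\,d\Lambda_\infty. \tag{2.18}$$
Thus the convex functions $\rho$ are locally bounded in $L^1$ on $A$. We may assume that they converge locally uniformly to a convex function $h$.

No mass or first moment is lost at the left end:
$$\lim_{x'\downarrow a}\limsup_n\int_{A_n\cap(-\infty,x']}(1+|y|)|\rho|\,d\Lambda=0. \tag{2.19}$$
For $\rho_-$ this follows from (2.9). For $\rho_+$ and finite $a$, use (2.18) with $x=a+2d$ and $x'=a+d$. For $y\le x'$ we have $1+|y|\le C'(x-y)/d$, so the upper limit is at most $2C'\int_a^{a+2d}\bar z\,d\Lambda_\infty$, which tends to zero with $d$. If $a=-\infty$, take $x'=2x$ and let $x\to-\infty$. When $w_2<\infty$, the same argument applies at the right end.

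Consequently $\int_Ath\,d\Lambda_\infty\le\int_Atz\,d\Lambda_\infty$ for all test functions. If $w_2<\infty$, taking $t=\pm1$ shows that $h$ and $z$ have the same integral over $A$.

If $w_2=\infty$, then $h\ge0$ by (2.9). Moreover $\liminf_{y\to\infty}h(y)=0$. Otherwise, since $z\in L^2(\Lambda_\infty)$, the integral $\int_A(x-y)_+(h-z)\,d\Lambda_\infty$ would be positive for large $x$. Being convex, $h$ therefore decreases to zero.

In both situations, maxima of finitely many supporting lines (together with $0$ if $w_2=\infty$) give test functions $t_j\uparrow h$ on $A$. Then $2t_jh-t_j^2\uparrow h^2$, and
$$\int_A(2t_jh-t_j^2)\,d\Lambda_\infty\le\int_A(2t_jz-t_j^2)\,d\Lambda_\infty\le\int_Az^2\,d\Lambda_\infty.$$
By monotone convergence, $\int_Ah^2\,d\Lambda_\infty\le\int_Az^2\,d\Lambda_\infty$.

*Step 3: conclusion.* Define $h$ on all components by a diagonal argument, and put $h=z$ elsewhere. Then $h$ is centered and $\|h\|^2\le2$. Also $h$ and $z$ have the same integral up to any point of $\Lambda_\infty^{-1}(S)$.

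Let $y_n\to y\in\Omega$. If $y_n$ lies outside the range of the sample, then $D(y_n)=Z(y_n)$. Otherwise it lies in a gap with left endpoint $a_n$, and
$$D(y_n)=Z(a_n)+\int_{a_n}^{y_n}\rho\,d\Lambda+o(1).$$
If the mass of this gap tends to zero, so does the integral, by (2.8), and $\Lambda_\infty(y)\in S$. If the gap converges to a component, the integral converges to that of $h$, by Step 2. Every subsequence has a further subsequence of one of these types. Hence $D(y)\to\int_{-\infty}^yh\,d\Lambda_\infty$ locally uniformly on $\Omega$.

By Lemma 2.6(1), $h$ is admissible and $\tilde\xi_{pn}/\varepsilon\to\lambda(h)$. For any $\delta'>0$, Lemma 2.6(2) eventually gives $G\in\mathscr L$ with $K(G,F)\le(1+2\delta')k$ and $|\xi_p(G)-\tilde\xi_{pn}|\le2\delta'\varepsilon$. Since $r\ge c\varepsilon$ by Lemma 2.1(2), this proves (2.12) and the theorem. □

## 3. $\mathscr L$-uniform optimality and exact deviation rates

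Let $p=p_n\in[1/n,1-1/n]$. We call estimators $T_n$ of the $p$-th quantile *uniformly tight* if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{G\in\mathscr L}P_G\Big(\frac{\sqrt n\,g(\xi_p(G))}{\sqrt{p(1-p)}}\,|T_n-\xi_p(G)|>M\Big)=0. \tag{3.1}$$

**Theorem 3.1.** *Let $p=p_n\in[1/n,1-1/n]$.*

(1) *Both $\hat\xi_{pn}$ and $\tilde\xi_{pn}$ are uniformly tight.*

(2) *Let $T_n$ be uniformly tight and let $0<\eta<1$. There is $N$ such that, for all $n,s\ge N$, all $F\in\mathscr L$ and each sign,*
$$P_F\big(\pm(T_n-\xi_p)>r_F^\pm(p,s/n)-\eta\,r_F(p,s/n)\big)>e^{-s}.$$

*Remark 3.1.* Some restriction on $T_n$ is necessary, since a constant estimator is perfect at some distributions. Condition (3.1) plays the role of consistency in Bahadur's bound. It asks only for the order of accuracy of the sample quantile.

The error of $T_n$ at confidence level $1-e^{-s}$ is
$$R_F(T_n,s)=\inf\{x\ge0:P_F(|T_n-\xi_p|>x)\le e^{-s}\}.$$

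**Corollary 3.1.** *We have*
$$\lim_{n,s\to\infty}\ \sup_{F\in\mathscr L}\ \sup_{1/n\le p\le1-1/n}\Big|\frac{R_F(\tilde\xi_{pn},s)}{r_F(p,s/n)}-1\Big|=0.$$
*Every uniformly tight $T_n$ satisfies $R_F(T_n,s)\ge(1-o(1))R_F(\tilde\xi_{pn},s)$ as $n,s\to\infty$, uniformly in $F\in\mathscr L$.*

**Corollary 3.2.** *Fix $F\in\mathscr L$, $p\in(0,1)$ and $x>\xi_p$ with $F(x)<1$. Then*
$$-\lim_{n\to\infty}\frac1n\log P_F(\tilde\xi_{pn}\ge x)=\inf\{K(G,F):G\in\mathscr L,\ \xi_p(G)=x\}>\mathrm{kl}(p,F(x)).$$
*The same holds for $P_F(\tilde\xi_{pn}\le x)$ when $x<\xi_p$ and $F(x)>0$.*

So the sample quantile has a strictly smaller rate at every such $F$, $p$ and $x$.

To describe moderate deviations, let $J_F$ be the largest open interval containing $\xi_p$ on which $\log f$ is affine. It is empty if there is no such interval. Put
$$\sigma_\pm=\sup\Big\{\pm\int_{\xi_p}^\infty h\,dF:\ \int h\,dF=0,\ \int h^2dF\le1,\ h\text{ concave on }J_F\Big\}.$$

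**Corollary 3.3.** *Fix $p\in(0,1)$ and $x>0$, and let $b_n\to\infty$ with $b_n=o(\sqrt n)$.*

(1) *For every $F\in\mathscr L$,*
$$\lim_{n\to\infty}\frac1{b_n^2}\log P_F\Big(\pm\frac{\sqrt nf(\xi_p)}{b_n}(\tilde\xi_{pn}-\xi_p)\ge x\Big)=-\frac{x^2}{2\sigma_\pm^2}.$$
*Here $0<\sigma_\pm^2\le p(1-p)$, with equality on the right if and only if $J_F$ is empty.*

(2) *The uniform limit (1.1) holds with $\tilde\xi_{pn}$ in place of $\hat\xi_{pn}$ and with $\mathscr F_p=\mathscr L$.*

*Proof of Theorem 3.1.* (1) Write $\operatorname{logit}u=\log(u/(1-u))$. The derivative of $G^{-1}$ with respect to $\operatorname{logit}u$ is $u(1-u)/I_G(u)$. By concavity of $I_G$, its logarithm is $1$-Lipschitz in $\operatorname{logit}u$. The variable $G(\hat\xi_{pn})$ is a uniform order statistic, and its representation by gamma variables gives
$$\operatorname{logit}G(\hat\xi_{pn})-\operatorname{logit}p=O_P\big((np(1-p))^{-1/2}\big).$$
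This proves (3.1) for $\hat\xi_{pn}$.

For $\tilde\xi_{pn}$, assume $p\le1/2$ by symmetry. Since $np\ge1$, Lemma 2.1(2) gives $r_G(p,s/n)\le Cs\,m_G(p)/\sqrt{np}$ for $s\ge1$. Apply Theorem 2.1 with $\eta=1$ and a large fixed $s$.

(2) Again assume $p\le1/2$, and let $k=s/n$. By Lemma 2.1(1) there is $G\in\mathscr L$ with
$$K(G,F)\le(1-\eta/4)k,\qquad\pm(\xi_p(G)-\xi_p)\ge r^\pm-\eta r/2.$$
We claim that $m_G(p)/\sqrt{np}=o(r)$ uniformly as $n,s\to\infty$.

If $k\le p$, parts (3) and (2) of Lemma 2.1, with $u=p$, give
$$m_G(p)\le Cr_F(p,12p)\le Cm_F(p)\le Cr\sqrt{p/k}.$$
Thus $m_G(p)/\sqrt{np}\le Cr/\sqrt s$.

If $k>p$, take $u=\min(k,1/2)$ to get $m_G(p)\log(1+u/(2p))\le24r$. Here $1\le np\le nu$ and $nu\to\infty$, so $\sqrt{np}\,\log(1+u/(2p))\to\infty$ uniformly. This proves the claim.

By (3.1), the event $E=\{\pm(T_n-\xi_p)>r^\pm-\eta r\}$ therefore has $P_G(E)\to1$ uniformly. The entropy inequality gives
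$$(1-\eta/4)s\ge nK(G,F)\ge P_G(E)\log\frac1{P_F(E)}-\log2.$$
Hence $P_F(E)>e^{-s}$ for large $n$ and $s$. □

*Proof of Corollary 3.1.* Combine Theorems 2.1 and 3.1, choosing the sign for which $r^\pm=r$. Uniformity in $p$ holds because the sequence $p_n$ is arbitrary. □

*Proof of Corollary 3.2.* Denote the infimum by $k(x)$. It is finite in the interior of the support, as one sees by conditioning $F$ on an interval. It is convex by the proof of Lemma 2.1(1), and by (2.5) it vanishes only at $\xi_p$. So it is continuous there and strictly increasing to the right of $\xi_p$. It follows that $r_F^+(p,k)<x-\xi_p$ for $k<k(x)$, and $r_F^+(p,k)>x-\xi_p$ for $k>k(x)$. The two theorems with $s=nk$ give the limit.

Let $f^*$ equal $pf/F(x)$ to the left of $x$ and $(1-p)f/(1-F(x))$ to the right. If $G(x)=p$, then
$$K(G,F)=\mathrm{kl}(p,F(x))+K(G,F^*).$$
If the last term had infimum zero, Pinsker's inequality would make $f^*$ an $L^1$ limit of log-concave densities, and hence log-concave. But $f^*$ has a jump inside its support. Lower deviations are symmetric. □

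*Proof of Corollary 3.3.* (1) By the two theorems, with $s$ a multiple of $b_n^2$, the limit follows from
$$r_F^\pm(p,k)\sim\sigma_\pm\sqrt{2k}/f(\xi_p),\qquad k\to0.$$
Assume $p\le1/2$ and use Lemma 2.6 with $F$ fixed. Then $\Lambda_\infty=F/p$ and $J=J_F$. The admissible functions are the centered functions that are concave on $J_F$. Part (2) of the lemma gives the lower bound on $r_F^\pm$.

Conversely, let $G\in\mathscr L$ with $K(G,F)\le k\to0$, and put $\rho_G=(g/f-1)/\varepsilon$. The inequality $\int t\,dG\le K(G,F)+\int(e^t-1)\,dF$ gives, for bounded $\tau$,
$$\int\tau\rho_G\,d\Lambda\le1+\int\frac{e^{\varepsilon\tau}-1-\varepsilon\tau}{\varepsilon^2}\,d\Lambda.$$
Taking $\tau=M\operatorname{sgn}(\rho_G)1_E$ shows that the functions $\rho_G$ are uniformly integrable. Every weak limit $h$ is centered and has $\|h\|^2\le2$. Lemma 2.6(1) now gives the upper bound.

Affine functions show that $\sigma_\pm>0$, and the Cauchy–Schwarz inequality gives $\sigma_\pm^2\le p(1-p)$. The supremum defining $\sigma_\pm$ is attained, by weak compactness. Equality requires $h$ to be a nonzero multiple of $p-1_{(-\infty,\xi_p]}$, which is allowed exactly when $J_F$ is empty.

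(2) By concavity, $I_F(u)/I_F(p)\to1$ as $u\to p$, uniformly over $\mathscr L$. With (2.5), this gives
$$f(\xi_p)\,r_F(p,k)\le(1+o(1))\sqrt{2kp(1-p)}$$
uniformly as $k\to0$. Theorem 2.1 yields the upper bound. Part (1) for a normal law yields the lower bound. □

## 4. Further discussions

For the normal law, Corollaries 3.2 and 3.3 show a gain over the sample quantile at fixed deviations, and none in the moderate deviation rate. In the next two examples the gain appears already for $s=o(n)$.

**Example 4.1.** Let $F$ be uniform on $[0,1]$ and let $p=1/2$. Put $h(y)=\min(1,\frac{16}9y-\frac13)$. The residual $1_{(1/2,1]}-h$ vanishes beyond $3/4$. It is orthogonal to $1$, $y$ and $h$, and has sign pattern $+,-,+$. Its integral against any concave function is therefore nonpositive, so $h$ is the projection of $1_{(1/2,1]}$ on the concave cone. By symmetry,
$$\sigma_+^2=\sigma_-^2=\operatorname{Var}h(X_1)=\frac7{36}.$$
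The moderate deviation rate of $\tilde\xi_{pn}$ is $18x^2/7$, whereas that of the sample median is $2x^2$.

**Example 4.2.** Let $F$ be standard exponential and let $p=1-1/n$, so that $\xi_p=\log n$ and $\hat\xi_{pn}=X_{(n-1)}$. Suppose that $s\to\infty$ and $k=s/n\to0$. Conditioning $F$ on $(0,\log(2/k))$ gives $r^-\ge\log(s/2)$, and (2.5) gives $r^-\le\log(2+2s)$.

If $G\in\mathscr L$ and $K(G,F)\le k$, then $|G(1)-F(1)|\le\sqrt k$. Also $\log(1-G)$ is concave and vanishes at $0$. Hence $r^+\le C\sqrt k\log n=o(\log s)$. On the other hand, $P(X_{(n-1)}>\log n+x)\sim e^{-2x}/2$ as $n,x\to\infty$. By Corollary 3.1,
$$R_F(\tilde\xi_{pn},s)\sim\log s,\qquad\text{whereas}\qquad R_F(\hat\xi_{pn},s)\sim s/2.$$

Lemma 2.3 also controls the whole distribution function. Dümbgen and Rufibach [3, Section 5] conjectured that $\tilde F_n$ and $F_n$ are asymptotically equivalent on any interval where $\log f$ is strictly concave. The second statement below proves this when that interval is the whole support.

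**Proposition 4.1.** *For all $n\ge2$, $s\ge1$ and $F\in\mathscr L$,*
$$P_F\Big(\sup_y|\tilde F_n(y)-F(y)|>C\sqrt{s/n}\Big)\le e^{-s}.$$
*If $\log f$ is strictly concave on the support of $f$, then $\sqrt n\sup_y|\tilde F_n(y)-F_n(y)|\to0$ in probability.*

*Proof.* We may assume $s\le n/2$ and take $v=1/2$. By (2.7) and (2.8), with probability at least $1-e^{-s}$ we have $\sup|F_n-F|\le C\sqrt{s/n}$ and, on every gap $A$,
$$|\tilde F_n-F_n|\le C\sqrt{s/n}\,\big(F(A)+s/n\big)^{1/4}.$$
Outside the gaps, $\tilde F_n=F_n$. This proves the first statement.

For the second, fix $d>0$. A gap with $F(A)\ge d$ contains one of finitely many fixed compact intervals inside the support. On each of them, $f$ is at a positive $L^1$ distance from the log-affine functions. Since $\int|\tilde f_n-f|\to0$ in probability [3, Corollary 4.2], we have $\max_AF(A)\to0$ in probability. Apply the last display with a large fixed $s$. □

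## References

[1] R. R. Bahadur, *On the asymptotic efficiency of tests and estimates*, Sankhyā **22** (1960), 229–252.

[2] S. G. Bobkov, *Extremal properties of half-spaces for log-concave distributions*, Ann. Probab. **24** (1996), 35–48.

[3] L. Dümbgen and K. Rufibach, *Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency*, Bernoulli **15** (2009), 40–68.

[4] L. Dümbgen, K. Rufibach, and J. A. Wellner, *Marshall's lemma for convex density estimation*, IMS Lecture Notes Monogr. Ser. **55** (2007), 101–107.

[5] L. Dümbgen, R. Samworth, and D. Schuhmacher, *Approximation by log-concave distributions, with applications to regression*, Ann. Statist. **39** (2011), 702–730.

[6] M. Ermakov, *The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities*, Electron. J. Stat. **6** (2012), 2150–2184.

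[7] X. Fan, *Sharp moderate and large deviations for sample quantiles*, arXiv:2306.15980.

[8] W. C. M. Kallenberg, *On moderate deviation theory in estimation*, Ann. Statist. **11** (1983), 498–504.

[9] A. D. M. Kester and W. C. M. Kallenberg, *Large deviations of estimators*, Ann. Statist. **14** (1986), 648–664.

[10] A. K. H. Kim, A. Guntuboyina, and R. J. Samworth, *Adaptation in log-concave density estimation*, Ann. Statist. **46** (2018), 2279–2306.

[11] A. K. H. Kim and R. J. Samworth, *Global rates of convergence in log-concave density estimation*, Ann. Statist. **44** (2016), 2756–2779.

[12] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007), 307–358.

[13] T. Matsuda and T.-K. L. Wong, *Shape-constrained density estimation with Wasserstein projection*, arXiv:2603.08939.

[14] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. **128** (1997), 153–179.

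[15] S. Müller and K. Rufibach, *Smooth tail index estimation*, J. Stat. Comput. Simul. **79** (2009), 1155–1167.

[16] D. B. Ryter and L. Dümbgen, *On the tails of log-concave density estimators*, arXiv:2409.17910.

[17] Q. Wang and C. Gao, *Instance-optimal adaptive location estimation via multiscale mid-summaries*, arXiv:2609.20749.

[18] S. F. Xu and Y. Miao, *Limit behaviors of the deviation between the sample quantiles and the quantile*, Filomat **25** (2011), no. 2, 197–206.

[19] S. F. Xu and Y. Miao, *Uniform moderate deviation of sample quantiles and order statistics*, Bull. Korean Math. Soc. **51** (2014), no. 5, 1399–1409.

[20] R. Zieliński, *Uniform strong consistency of sample quantiles*, Statist. Probab. Lett. **37** (1998), 115–119.
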